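\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,indentfirst}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\mathbf{l}}
\title{Rate-Optimal Inspection Schedules for Stage Waiting Times from Non-Markov Multi-Stage Models under Interval Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a stage waiting time distribution or cumulative incidence function, conditional on a prior stage visit, can be estimated when stages are seen only at inspections. Inspections are error-free, and the investigator schedules them, possibly adaptively, in a bounded window. There are $n$ individuals, at most $K$ inspections for each, and an expected total of at most $N$, where $n\le N\le nK$. Consider a non-initial stage of a progressive tree and a prior visit whose probability is bounded below. With no Markov, semi-Markov or smoothness assumption, the minimax $L_1$ risk over all schedules and estimators has order $1$, $n^{-1/5}$ and $n^{-1/4}$ for $K=1,2,3$, and order
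\[
n^{-1/2}+(NK)^{-1/3}+N^{-1/2}\log N
\]
for all $K\ge4$. Thus no fixed number of inspections per individual beats the cube-root rate, whereas an average of one, allocated unequally, loses only a factor $\log n$ against complete data. For an illness-death model with recovery and at most $m$ disease episodes, we show that $2m$ inspections are necessary and sufficient to identify the waiting time distribution of a given episode. Under a bound on the probability of short sojourns, the rates for $K=2m$, $K=2m+1$ and fixed $K\ge2m+2$ are $n^{-1/5}$, $n^{-1/4}$ and, up to logarithms, $n^{-1/3}$.
\end{abstract}

\section{Introduction}\label{intro}

A multi-stage model describes the course of a disease as a sequence of stages. The time spent in one stage often says more about a treatment than the calendar time at which that stage ends. Zhang et al.\ (2025) studied two quantities of this kind, both conditional on a prior visit to stage $k$: (1) the waiting time distribution $F_{j|k}$ of stage $j$, and (2) the cumulative incidence function $P_{jj'|k}$ of the transition from $j$ to $j'$, on the waiting time scale. They estimated both from right-censored data in a progressive tree, with no Markov or semi-Markov assumption. Their open problems include interval censoring, current status censoring and models that are not trees.

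In this paper, we ask how many inspections are needed to estimate these quantities, and when the inspections should be made. The breast cancer model of Zhang et al.\ illustrates the difficulty. Local recurrence and distant metastasis are found at examinations, so neither end of the waiting time between them is observed. Interval censoring also obstructs their device of expanding a cyclic model into a tree. An examination shows that a patient is ill, but not whether the episode is the first or the second.

Earlier work on such waiting times takes the inspection times as given and restricts the process. De Gruttola and Lagakos (1989) and G\'omez and Lagakos (1994) assume that the waiting time is independent of the entry time. Frydman (1992) and Datta et al.\ (2009) assume a Markov model. With a uniform entry time independent of the waiting time, Groeneboom (2024) obtains a cube-root limit when the exit time is observed, and Groeneboom (2023) obtains root-$n$ limits for finitely many daily averages. Without such restrictions, Anyaso-Samuel and Datta (2024) estimate conditional entry time distributions from current status data. Gao and Wellner (2013) give a Hellinger rate for the multivariate maximum likelihood estimator. Neither of these last two results concerns the law of a waiting time.

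For a single event time, close inspections are known to improve the pointwise rate by a logarithmic factor (Groeneboom and Wellner, 1992; Birg\'e, 1999). Phase transitions in the sampling frequency are known for the mean of functional data (Cai and Yuan, 2011). We know of no published minimax result for waiting times that also optimizes over the schedule.

Our methods borrow three ideas. The identity from which we start is a form of the relation between a covariogram and chord lengths (Matheron, 1975). Spending much effort on a few individuals and little on many is the principle of multilevel Monte Carlo (Giles, 2008; Giles et al., 2015; Rhee and Glynn, 2015). A gap between fixed and variable effort also occurs in that setting (Creutzig et al., 2009). Our lower bounds compare a prior with its translates, as in Ziv and Zakai (1969).

To summarize, we obtain (i) the order of the minimax risk for progressive trees, jointly in the sample size, the cap on inspections per individual and the total budget; (ii) schedules drawn before the study that attain it, so that adaptation can gain only a constant factor; and (iii) for a recurrent stage, the exact number of inspections needed for identification, with minimax exponents under a condition on short sojourns.

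Section \ref{methods} presents the schedules, estimators and theorems. Section \ref{design} draws consequences for study design, and Section \ref{remarks} concludes. Complete proofs are in the Supplementary Material at the end of the paper.

\section{Methods}\label{methods}

We first define the problem for a progressive tree. We then construct estimators that use few and many inspections, and finally turn to a cyclic model.

\subsection{Notation and definition}

The study window is scaled to $[0,1]$. The stage process $X(t)$ is right-continuous, starts at the root, stage 0, and moves along the edges of a finite directed tree. The $n$ individuals have i.i.d.\ paths. We set $X(t)=X(0)$ for $t<0$ and $X(t)=X(1)$ for $t>1$. Accordingly, an inspection nominally outside the window is made at the nearer endpoint.

Fix a non-terminal stage $j\ne0$, a stage $j'$ immediately after $j$, and a stage $k$ on the path from 0 to $j$. Table \ref{notation} lists the notation.

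\begin{table}[htb]
\centering\small
\caption{Notation for a progressive tree. All events refer to the window $[0,1]$.}\label{notation}
\begin{tabular}{cl}
\hline
Symbol & Meaning\\
\hline
$T,\ U$ & Times of entering and leaving stage $j$\\
$W$ & Waiting time $U-T$\\
$\mathcal D$ & Stage $j'$ and its descendants (for $P_{jj'|k}$), or all stages after $j$ (for $F_{j|k}$)\\
$A$ & $I[X(1)\in\mathcal D]$, the indicator of the transition of interest\\
$p_k$ & Probability of visiting stage $k$\\
$S(t)$ & $\Pr[A=1,\ W>t]$\\
\hline
\end{tabular}
\end{table}

Both quantities of interest have the form
\begin{equation}\label{target}
F(t)=\Pr[A=1,\ W\le t\mid \text{stage $k$ is visited}]=\frac{\E A-S(t)}{p_k}.
\end{equation}
They are the quantities of Zhang et al.\ (2025) for the process stopped at the end of the window. For a fixed $p_*\in(0,1]$, let $\mathcal P$ be the class of all laws of $X$ with $p_k\ge p_*$.

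A \emph{design} proceeds in steps. At each step it selects an individual and a time later than that individual's previous inspections, and learns the stage occupied at that time. These selections, and the decision to stop, may depend on all results so far from all individuals, and on random numbers independent of the paths. The design is \emph{pre-assigned} if they depend on the random numbers only. We require that nobody be inspected more than $K$ times, and that the expected total number of inspections be at most $N$ under every law in the class. Define
\begin{equation}\label{risk}
R(n,K,N)=\inf_{\text{design}}\ \inf_{\hat F}\ \sup_{P\in\mathcal P}\ \E_P\int_0^1|\hat F(t)-F(t)|\,dt .
\end{equation}
Norms of functions are taken on $[0,1]$. The letters $c$ and $C$ denote positive constants, and $\asymp$ denotes equality up to constant factors.

\subsection{Estimators based on two, three or four inspections}\label{few}

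For $s\le u$, inspections at $s$ and $u$ reveal $\Phi(s,u)=I[X(s)=j,\ X(u)\in\mathcal D]$. We have $\Phi(s,s+t)=1$ exactly when $A=1$ and $\max(T,U-t)\le s<U$. Hence, whatever the dependence between $T$ and $W$,
\begin{equation}\label{identity}
G(t):=\E\int\Phi(s,s+t)\,ds=\E[A\min(W,t)]=\int_0^tS(x)\,dx .
\end{equation}

We recover $G'=S$ one scale at a time. Put $h_l=2^{-l}$, and let $\mathcal A_l$ replace a function by its averages over the dyadic intervals of length $h_l$. Then $\|g-\mathcal A_lg\|_1$ is at most $h_l$ times the total variation of $g$. Also $\mathcal A_0G'=G(1)-G(0)$, and for $l\ge1$ and $h=h_l$,
\begin{equation}\label{haar}
\mathcal A_lG'-\mathcal A_{l-1}G'=\sum_t d_t\psi_t,\qquad d_t=\frac{2G(t)-G(t-h)-G(t+h)}{2h}.
\end{equation}
Here $t$ runs over the odd multiples of $h$ in $(0,1)$, and $\psi_t=I_{[t-h,t)}-I_{[t,t+h)}$.

Different individuals will serve different scales. Suppose that schedule $a$ uses $c_a$ inspections and yields a function-valued statistic $\zeta_a$ with $\E\|\zeta_a\|_2^2\le v_a$. Assign each individual independently to schedule $a$ with probability $w_a$, where $\sum_aw_a\le1$, and record $\zeta_a/w_a$. Record zero for anyone not assigned. The average $\bar\zeta$ of the $n$ records satisfies
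\begin{equation}\label{pool}
\E\bar\zeta=\sum_a\E\zeta_a,\qquad \E\|\bar\zeta-\E\bar\zeta\|_2^2\le\frac1n\sum_a\frac{v_a}{w_a},
\end{equation}
and the expected number of inspections is $n\sum_aw_ac_a$. If $w_a=\sqrt{v_a}/\sum_{a'}\sqrt{v_{a'}}$, each record has second moment at most $(\sum_a\sqrt{v_a})^2$.

To cover cyclic models as well, we allow more general $\Phi$. Call a random function $\Phi(s,u)$, $s\le u$, a \emph{probe with parameters $(b,v)$} if the following hold.
\begin{enumerate}
\item[(i)] $\Phi(s,u)=0$ for $s\notin[0,1]$, and $\E\sup\Phi^2\le v$.
\item[(ii)] At most $b$ random breakpoints cut the line into open intervals such that $\Phi$ is constant on $(I\times J)\cap\{s\le u\}$ for any two of these intervals $I,J$.
\item[(iii)] $\Phi(s,u)$ can be computed from inspections at $s$ and $u$, together with pre-assigned auxiliary inspections that do not depend on $(s,u)$.
\end{enumerate}
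The function in (\ref{identity}) is a probe with parameters $(2,1)$ and no auxiliary inspections.

\medskip
{\bf Lemma 1} {\it Let $\Phi$ be a probe with parameters $(b,v)$, and let $G(t)=\E\int\Phi(s,s+t)\,ds$. For $q\in\{2,3,4\}$ and each integer $L\ge0$, there are a pre-assigned schedule of at most $q$ inspections, besides the auxiliary ones, and a statistic $\zeta$ such that
\[
\E\zeta=\mathcal A_LG',\qquad \E\|\zeta\|_2^2\le Cv\,h_L^{\,q-5}.
\]
The constant $C$ depends only on $b$.}
\medskip

The third and fourth inspections are placed close to the first two. Each lets one of the differences in (\ref{haar}) be taken within an individual, where it is usually zero.

\subsection{Estimators based on more inspections, and the minimax rate}\label{many}

Let $K\ge4$, $l\ge1$ and $h=h_l$. Draw $x$ uniformly from $(0,h)$ and form the $M=2^l+1$ cells $(x+(i-1)h,\,x+ih]$, $0\le i\le2^l$. Sample $M'=\min(M,\lfloor K/2\rfloor)$ of the cells without replacement and inspect at both ends of each. Two given cells are both sampled with probability $\rho_l=M'(M'-1)/\{M(M-1)\}$.

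When $A=1$, let $\nu$ be the number of grid points in $[T,U)$. The statistic
\[
\zeta_l=\frac{\psi_{\nu h}}{2\rho_l}\,I[A=1,\ \nu\text{ is odd, and the cells containing $T$ and $U$ are both sampled}]
\]
is observable. Given the path, $\nu\ge i$ has probability $\{\min(W,ih)-\min(W,(i-1)h)\}/h$ for $i\ge1$. Thus $\Pr[A=1,\nu=i]=2d_{ih}$ for odd $i$. Writing $c_l=2M'\asymp\min(2^l,K)$, we obtain
\begin{equation}\label{grid}
\E\zeta_l=\mathcal A_lS-\mathcal A_{l-1}S,\qquad \E\|\zeta_l\|_2^2\le\frac{h}{2\rho_l}\le\frac{C2^l}{c_l^2}.
\end{equation}
Our estimator of $S$ pools these statistics by (\ref{pool}).

\medskip
{\bf Theorem 1} {\it Consider a progressive tree, a non-terminal stage $j\ne0$, and $F=F_{j|k}$ or $F=P_{jj'|k}$ as in (\ref{target}). For all integers $n,K,N$ with $2\le n\le N\le nK$,
\[
R(n,K,N)\asymp
\begin{cases}
1,&K=1,\\
n^{-1/5},&K=2,\\
n^{-1/4},&K=3,\\
n^{-1/2}+(NK)^{-1/3}+N^{-1/2}\log N,&K\ge4.
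\end{cases}
\]
The constants depend only on $p_*$. Pre-assigned designs attain the upper bounds.}
\medskip

The upper bounds follow from Lemma 1 and (\ref{grid}) by a choice of the assignment probabilities. For the lower bounds, we perturb the law of $(T,U)$ along thin diagonal strips. Any design locates $(T,U)$ in a rectangle, and the perturbation affects the probability of that rectangle only through its corners. The cap $K$ limits the information at any one scale. The budget $N$ limits the information summed over all scales, and this produces the logarithm. The details are in Web Appendices A and B.

\subsection{Extension to a cyclic model}\label{cyclic}

Consider the illness-death model with recovery. An individual starts healthy, may alternate between health and disease, and may die from either. An inspection reveals the current stage only. Let $Z(t)$ indicate disease at time $t\in[0,1]$, with $Z=0$ outside the window. Suppose that there are at most $m$ disease episodes in the window.

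Let $W_r$ be the time spent in the $r$th episode within the window. In this subsection $p_r$ is the probability that this episode occurs, and $p_0=1$. For $1\le r\le m$ and $0\le k\le r$, the target is
\[
F_{r|k}(t)=\Pr[\text{episode $r$ occurs},\ W_r\le t]\,/\,p_k .
\]
This is the waiting time distribution of a stage of the expanded tree, conditional on the occurrence of episode $k$.

Let $V_i$ be the time between the $i$th and $(i+1)$th changes of $Z$ in $(0,1]$, with $V_i=\infty$ if there are fewer than $i+1$ changes. Very short recoveries are almost never seen, so for rates we need a condition on these spacings. Let $\mathcal P_m(\lambda)$ consist of the laws with at most $m$ episodes, $p_k\ge p_*$, and
\begin{equation}\label{short}
\Pr[V_i\le x_i\text{ for all }i\in H]\le\prod_{i\in H}\lambda x_i
\end{equation}
for every index set $H$ and all $x_i>0$. By successive conditioning, (\ref{short}) holds whenever the total transition intensity given the entire history is at most $\lambda$. Define $R_m(n,K,N)$ as in (\ref{risk}), with this target and class.

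\medskip
{\bf Theorem 2} {\it Fix $m,r,k$ as above and $0<p_*\le(3/4)^{m-1}$. There is a constant $\lambda_m$ such that the following hold for $\lambda\ge\lambda_m$ and $n\ge2$.

(a) Among all laws with at most $m$ episodes and $p_k>0$, the joint distributions of $Z$ at $2m$ time points determine $F_{r|k}$. In contrast, there are two laws in $\mathcal P_m(\lambda)$ with different $F_{r|k}$ whose data have the same distribution under every design with $K<2m$.

(b) We have
\[
R_m(n,2m,2mn)\asymp n^{-1/5},\qquad R_m(n,2m+1,(2m+1)n)\asymp n^{-1/4},
\]
and, for each fixed $K\ge2m+2$,
\[
cn^{-1/3}\le R_m(n,K,nK)\le Cn^{-1/3}(\log n)^{m-1}.
\]

(c) If $n\le N\le nK$ and $K\ge\max(4,\sqrt N)$, then $R_m(n,K,N)\asymp n^{-1/2}+N^{-1/2}\log N$.

The constants depend only on $m$, $\lambda$, $p_*$ and, in (b), $K$. Pre-assigned designs attain the upper bounds.}
\medskip

Each possible recurrence therefore costs exactly two inspections, even if only the first episode is of interest. Two suffice because close pairs of inspections count recoveries, and inclusion--exclusion expresses ``$s$ and $u$ lie in episode $r$'' through products of at most $m-1$ counts. For necessity, we hide the sign of the perturbation in the parity of $2m-2$ binary features of the path. The proof is in Web Appendices C and D.

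\section{Consequences for Study Design}\label{design}

We keep the setting of Theorem 1 and write $\bar K=N/n$ for the average number of inspections.

{\bf Matching complete data.} The risk is of order $n^{-1/2}$ if and only if
\[
\bar K\gtrsim(\log n)^2\quad\text{and}\quad K\bar K\gtrsim\sqrt n .
\]
If everyone has the same allowance, order $n^{1/4}$ inspections each are necessary and sufficient. If a few individuals can be followed intensively, an average of order $(\log n)^2$ is necessary and sufficient.

{\bf Periodic visits.} Suppose that everyone is inspected on a grid of common spacing $h=2^{-l}\le1/16$. The risk is then at least $ch$, however large $n$ is and however the starting points of the grids are chosen (Web Appendix B). Such a schedule, run through the window, needs order $\sqrt n$ inspections per individual to match complete data.

{\bf Spending a fixed budget.} Now fix $N$ and choose $n$ freely. Periodic visits through the window have risk at least of order $1/K+(K/N)^{1/2}$, hence at least of order $N^{-1/3}$. An equal allowance of well-placed visits achieves $N^{-2/5}$, at $K\asymp N^{1/5}$, and no better. Unequal allocation achieves $N^{-1/2}\log N$, and no better.

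\section{Concluding Remarks}\label{remarks}

Interval censoring does not force a Markov or independence assumption on the analysis of waiting times. For a non-initial stage of a progressive tree, two inspections suffice for consistent estimation within the study window. The best attainable rate then depends on both the cap and the budget, as Theorem 1 describes. For a recurrent stage, Theorem 2(a) shows that no fixed number of inspections suffices unless the number of episodes is bounded.

Several issues remain. Our results give orders of magnitude, and we have not studied constants or numerical performance. The upper bounds assume that the assigned inspections take place and classify stages correctly. Theorem 2(b) leaves a logarithmic gap when $m\ge2$ and $K\ge2m+2$. Finally, it would be useful to find the identification threshold for a general cyclic graph, in which other stages carry partial information about the episode number.

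\begin{center}{\bf\Large References}\end{center}
\begin{description}
\item[] Anyaso-Samuel, S., and Datta, S. (2024). Nonparametric estimation of a state entry time distribution conditional on a ``past'' state occupation in a progressive multistate model with current status data. arXiv:2405.05781.
\item[] Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view. {\it Mathematical Methods of Statistics} {\bf 8}, 285--298.
\item[] Cai, T.T., and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. {\it Annals of Statistics} {\bf 39}, 2330--2355.
\item[] Creutzig, J., Dereich, S., M\"uller-Gronbach, T., and Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. {\it Foundations of Computational Mathematics} {\bf 9}, 391--429.
\item[] Datta, S., Lan, L., and Sundaram, R. (2009). Nonparametric estimation of waiting time distributions in a Markov model based on current status data. {\it Journal of Statistical Planning and Inference} {\bf 139}, 2885--2897.
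\item[] De Gruttola, V., and Lagakos, S.W. (1989). Analysis of doubly-censored survival data, with application to AIDS. {\it Biometrics} {\bf 45}, 1--11.
\item[] Frydman, H. (1992). A nonparametric estimation procedure for a periodically observed three-state Markov process, with application to AIDS. {\it Journal of the Royal Statistical Society, Series B} {\bf 54}, 853--866.
\item[] Gao, F., and Wellner, J.A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. {\it Electronic Journal of Statistics} {\bf 7}, 364--380.
\item[] Giles, M.B. (2008). Multilevel Monte Carlo path simulation. {\it Operations Research} {\bf 56}, 607--617.
\item[] Giles, M.B., Nagapetyan, T., and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. {\it SIAM/ASA Journal on Uncertainty Quantification} {\bf 3}, 267--295.
\item[] G\'omez, G., and Lagakos, S.W. (1994). Estimation of the infection time and latency distribution of AIDS with doubly censored data. {\it Biometrics} {\bf 50}, 204--212.
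\item[] Groeneboom, P. (2023). Estimation of the incubation time distribution in the singly and doubly interval censored model. arXiv:2310.04225.
\item[] Groeneboom, P. (2024). Nonparametric estimation of the incubation time distribution. {\it Electronic Journal of Statistics} {\bf 18}, 1917--1969.
\item[] Groeneboom, P., and Wellner, J.A. (1992). {\it Information Bounds and Nonparametric Maximum Likelihood Estimation}. Basel: Birkh\"auser.
\item[] Matheron, G. (1975). {\it Random Sets and Integral Geometry}. New York: Wiley.
\item[] Rhee, C.-H., and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. {\it Operations Research} {\bf 63}, 1026--1043.
\item[] Zhang, X., Qiu, P., and Datta, S. (2025). Conditional-marginal nonparametric estimation for stage waiting times from multi-stage models under dependent right censoring. arXiv:2504.17089.
\item[] Ziv, J., and Zakai, M. (1969). Some lower bounds on signal parameter estimation. {\it IEEE Transactions on Information Theory} {\bf 15}, 386--391.
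\end{description}

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Web Appendix A}
\subsubsection*{Proof of Lemma 1}

Properties (i) and (ii) make $G$ Lipschitz, so (\ref{haar}) applies. Fix $l\ge1$ and $h=h_l$. Independently of each other and of $\Phi$, draw $s$ uniformly from $[-1,1]$ and $t$ uniformly from the $1/(2h)$ odd multiples of $h$ in $(0,1)$. Put
\[
Q_4=\{\Phi(s,s+t)-\Phi(s+h,s+t)\}+\{\Phi(s+h,s+t+h)-\Phi(s,s+t+h)\}.
\]
Let $Q_3$ be twice one of the two braces, chosen at random. Let $Q_2$ be four times one of the four signed terms, chosen at random. Then $Q_q$ needs at most $q$ inspections, and
\[
\E[Q_q\mid t]=\tfrac12\{2G(t)-G(t-h)-G(t+h)\}=hd_t .
\]

Condition on $\Phi$. Almost surely, $Q_3$ and $Q_4$ vanish unless $[s,s+h]$ contains a breakpoint, which has probability at most $bh/2$. Moreover, $Q_4$ vanishes unless $[s+t,s+t+h]$ also contains one. These last intervals are disjoint for different $t$, so given $s$ this has probability at most $2bh$. Hence $\E Q_q^2\le Cvh^{q-2}$ for $q=2,3,4$.

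The statistic $Q_q\psi_t/(2h^2)$ therefore has mean $\sum_td_t\psi_t$ and second moment $\E Q_q^2/(2h^3)\le Cvh^{q-5}$. For level 0, take $4\Phi(s,s+1)$ or $-4\Phi(s,s)$ with equal probabilities. This has mean $G(1)-G(0)$ and second moment at most $16v$. Pooling levels $0,\ldots,L$ as after (\ref{pool}) gives mean $\mathcal A_LG'$ and second moment at most
\[
Cv\Big(\sum_{l\le L}h_l^{(q-5)/2}\Big)^2\le Cv\,h_L^{\,q-5}.\qquad\square
\]

\subsubsection*{Proof of the upper bounds in Theorem 1}

The case $K=1$ is trivial. Otherwise, assign each individual with probability $1/4$ to a single inspection at time 1. In a tree, this reveals $A$ and whether $k$ was visited. By (\ref{pool}) we obtain estimates $\hat a$ of $\E A$ and $\hat p_k$ of $p_k$ with mean absolute errors at most $2n^{-1/2}$. For $\hat F=(\hat a-\hat S)/\max(\hat p_k,p_*)$,
\begin{equation}\label{ratio}
\|\hat F-F\|_1\le p_*^{-1}\big\{|\hat a-\E A|+\|\hat S-S\|_1+|\hat p_k-p_k|\big\}.
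\end{equation}
It remains to estimate $S$. Since $S$ is monotone, $\|S-\mathcal A_LS\|_1\le h_L$.

For $K=2,3$, assign the schedule of Lemma 1, with $q=K$, with probability $1/4$. The expected total cost is at most $n$, and
\[
\E\|\hat S-S\|_1\le h_L+C(h_L^{K-5}/n)^{1/2}.
\]
Take $h_L\asymp n^{-1/(7-K)}$.

For $K\ge4$, choose $L\ge1$ with $2^L\asymp\min\{(NK)^{1/3},N^{1/2}\}$, so that $L\le C\log N$. Use Lemma 1 for level 0 and (\ref{grid}) for levels $1,\ldots,L$. With $\bar K=N/n\in[1,K]$, take $w_0=c$ and
\begin{equation}\label{weights}
w_l=\begin{cases}
c\min\{2^{-l/2},\ \bar K2^{-l}/L\},&2^l\le K,\\
c\,(\bar K/K)\,2^{-(L-l)/2},&2^l>K.
\end{cases}
\end{equation}
For a small absolute constant $c$, we have $\sum w_l\le3/4$ and $\sum w_lc_l\le3\bar K/4$. The design thus meets both constraints. The second moments in (\ref{grid}) are at most $C2^{-l}$ in the first range and $C2^l/K^2$ in the second. By (\ref{pool}),
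\[
\E\|\hat S-\mathcal A_LS\|_2^2\le\frac Cn\Big(1+\frac{L^2}{\bar K}+\frac{2^L}{K\bar K}\Big)=C\Big(\frac1n+\frac{L^2}N+\frac{2^L}{NK}\Big).
\]
Taking square roots and adding the bias $h_L$ gives the stated bound. $\square$

\subsection*{Web Appendix B}
\subsubsection*{Proof of the lower bounds in Theorem 1}

{\bf A submodel.} Everyone reaches the stage before $j$ through transitions at fixed times before $0.1$, enters $j$ at $T\in\mathcal I=(0.1,0.4]$, moves to $j'$ at $U\in\mathcal J=(0.6,0.9]$, and stays there. Then $p_k=1$, $A=1$, and $F$ is the distribution function of $U-T$.

The lower bound $cn^{-1/2}$ holds even with complete data. To see this, fix $T$, give $U$ two possible values, and use the minimax rate for a binomial proportion.

For the other bounds, put $\mathcal I'=(0.2,0.3)$, $\mathcal J'=(0.65,0.85)$ and $\mathcal T=[1/2,9/16)$. Let $\chi\ge0$ be smooth, with support in $(0.24,0.26)$ and integral 1. Let $\phi(x)=x^3(1-x)^3I[0\le x\le1]$. Choose a set $\mathcal L$ of $D$ levels $l\ge4$, and let $h_{\min}$ be the smallest $h_l$. For $l\in\mathcal L$ and integers $i$ with $[ih_l,(i+1)h_l)\subset\mathcal T$, define
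\[
B_{li}(s,u)=h_l\,\chi(s)\,\phi\Big(\frac{u-s}{h_l}-i\Big).
\]
These functions vanish outside $\mathcal I'\times\mathcal J'$, and
\begin{equation}\label{deriv}
|B_{li}|\le Ch_l,\qquad|\partial_sB_{li}|+|\partial_uB_{li}|\le C,\qquad|\partial_s\partial_uB_{li}|\le C/h_l .
\end{equation}

Let $f_0$ be the uniform density on $\mathcal I\times\mathcal J$. For $|\theta_{li}|\le2$, give $(T,U)$ the density
\[
f_\theta=f_0+\epsilon\sum_{l,i}\theta_{li}\,\partial_s\partial_uB_{li}.
\]
Both marginals of $f_\theta-f_0$ vanish. At any point at most one term per level is nonzero. Thus $|f_\theta-f_0|\le f_0/2$ if $\epsilon\le c_0h_{\min}$ for a small absolute constant $c_0$. Integrating along the lines $u-s=\text{constant}$, and using $\int\chi'=0$, gives
\begin{equation}\label{Ftheta}
F_\theta(t)=F_0(t)-\epsilon\sum_{l,i}\theta_{li}\,\phi'(t/h_l-i).
\end{equation}

{\bf Likelihood under an adaptive design.} Write $P_\theta$ for the law of $(T,U)$ and $\mathbb P_\theta$ for the law of all the data, including the random numbers. The results of individual $a$ are equivalent to a statement $(T_a,U_a)\in Q_a$, for a rectangle $Q_a\subset\mathcal I\times\mathcal J$. Given the random numbers, a possible sequence of results has probability $\prod_aP_\theta(Q_a)$.

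Now fix the random numbers and the paths of everyone except $a$. Each inspection time of $a$ is then a deterministic function of the earlier results of $a$. The possible values of $Q_a$ therefore form a partition $\Pi_a$ into at most $2^K$ rectangles, and $\Pi_a$ is independent of $(T_a,U_a)$. Conditioning on $\Pi_a$ and bounding Kullback--Leibler divergence by chi-square divergence, we obtain
\begin{equation}\label{KL}
\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\sum_a\E_\theta\log\frac{P_\theta(Q_a)}{P_{\theta'}(Q_a)}\le C\sum_a\E_\theta\sum_{Q\in\Pi_a}\frac{\{P_\theta(Q)-P_{\theta'}(Q)\}^2}{|Q|}.
\end{equation}

Let $B_{li}[Q]$ be the integral of $\partial_s\partial_uB_{li}$ over $Q$. It equals the alternating sum of $B_{li}$ over the four corners. Call $Q$ \emph{active} if some $B_{li}[Q]\ne0$. An active rectangle has a corner in $\mathcal I'\times\mathcal J'$. For $Q=I\times J$ with side lengths $x=|I|$ and $y=|J|$, put
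\[
\Gamma(Q)=\frac1{xy}\Big\{\sum_{l\in\mathcal L}\frac{(x\wedge h_l)(y\wedge h_l)}{\sqrt{h_l}}\Big\}^2,\qquad
\mathcal G=\sup_\theta\sum_a\E_\theta\sum_{\text{active }Q\in\Pi_a}\Gamma(Q).
\]

{\bf Lemma 2} {\it There are absolute constants $c_0,c>0$ such that, if $\epsilon\le c_0h_{\min}$ and $\epsilon^2\mathcal G\le c_0D$, every estimator satisfies $\sup_\theta\E_\theta\|\hat F-F_\theta\|_1\ge c\,\epsilon\sqrt D$.}

\medskip
\emph{Proof.} For $t\in\mathcal T$, let $i_l(t)=\lfloor t/h_l\rfloor$. Let the vector $\sigma(t)$ have entry
\[
\frac{\operatorname{sign}\phi'(t/h_l-i_l(t))}{4\sqrt D}
\]
in position $(l,i_l(t))$ for each $l\in\mathcal L$, and zeros elsewhere. By (\ref{Ftheta}), $\delta(t)=|F_{\theta+\sigma(t)}(t)-F_\theta(t)|$ does not depend on $\theta$, and
\begin{equation}\label{sep}
\sup_{t\in\mathcal T}\delta(t)\le C\epsilon\sqrt D,\qquad\int_{\mathcal T}\delta(t)\,dt\ge c\,\epsilon\sqrt D .
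\end{equation}

By (\ref{deriv}),
\[
|B_{li}[Q]|\le C\min(h_l,\,x,\,y,\,xy/h_l)=C(x\wedge h_l)(y\wedge h_l)/h_l .
\]
For each $l$ at most four indices $i$ give a nonzero value, one for each corner. The $L_2(\mathcal T)$ norm of $t\mapsto B_{l,i_l(t)}[Q]$ is thus at most $C(x\wedge h_l)(y\wedge h_l)/\sqrt{h_l}$. The expectation in (\ref{KL}) is under $\theta$, which does not depend on $t$. Fubini's theorem and Minkowski's inequality therefore give
\begin{equation}\label{avgKL}
\int_{\mathcal T}\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta+\sigma(t)})\,dt\le C\epsilon^2\mathcal G/D\le Cc_0\qquad\text{whenever all }|\theta_{li}|\le1 .
\end{equation}

Let $g$ be the prior density under which the $\theta_{li}$ are independent, each with density $\cos^2(\pi z/2)$ on $[-1,1]$. Translating the square root of this density by $z$ changes it by at most $\pi|z|/2$ in $L_2(\mathbb R)$. Squared Hellinger distance is subadditive over products, and $\sigma(t)$ has Euclidean norm at most $1/4$. Hence the total variation distance between $g$ and $g(\cdot+\sigma(t))$ is at most $\pi/8<1/2$.

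Write the Bayes risk $\varrho(t)=\int g(\theta)\E_\theta|\hat F(t)-F_\theta(t)|\,d\theta$ a second time, with $\theta+\sigma(t)$ in place of $\theta$. Adding the two expressions and using the triangle inequality gives
\begin{align*}
2\varrho(t)&\ge\delta(t)\iint\min\{g(\theta)\,d\mathbb P_\theta,\ g(\theta+\sigma(t))\,d\mathbb P_{\theta+\sigma(t)}\}\,d\theta\\
&\ge\delta(t)\Big\{\frac12-\int g(\theta)\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta+\sigma(t)})\,d\theta\Big\}.
\end{align*}
Integrate over $t$. By (\ref{sep}), (\ref{avgKL}) and the Pinsker and Cauchy--Schwarz inequalities, $2\int_{\mathcal T}\varrho\ge(c/2-C\sqrt{c_0})\epsilon\sqrt D$. Taking $c_0$ small proves the lemma. $\square$

\medskip
{\bf One, two or three inspections.} Take a single level, of width $h$. For an active $Q$, let $q$ count those endpoints of $I$ and $J$ that are interior to $\mathcal I$ and $\mathcal J$. Each is an inspection time of the individual, so $2\le q\le\min(K,4)$.

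Always $(x\wedge h)^2/x\le h$. If only one endpoint of $I$ is interior, then $I$ extends from $\mathcal I'$ to the boundary of $\mathcal I$, and $(x\wedge h)^2/x\le Ch^2$. The same holds for $J$. Thus
\begin{equation}\label{sides}
\Gamma(Q)\le Ch^{5-q}.
\end{equation}
For $K=1$ no rectangle is active, and Lemma 2 with $h=1/16$ gives a constant lower bound. For $K=2,3$ we have $\mathcal G\le Cnh^{5-K}$. Apply Lemma 2 with $h\asymp n^{-1/(7-K)}$ and $\epsilon$ a small multiple of $h$.

If all inspections of each individual differ by multiples of $h$, then every $B_{li}$ vanishes at every corner, and $\mathcal G=0$. This proves the bound $ch$ for periodic visits in Section \ref{design}.

{\bf Four or more inspections.} We now use the time order of inspections. With the random numbers and other paths fixed as above, follow the inspections of individual $a$ for as long as entry to $j$ has not been seen. Their times cut $\mathcal I$ into intervals. Let $\kappa_0$ of these times lie in $\mathcal I'$.

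The interval $I$ containing $T$ determines all results of $a$ up to time $0.6$. Given $I$, follow the later inspections for as long as exit from $j$ has not been seen. Their times cut $\mathcal J$ into intervals $J$. Let $\kappa_I\le K$ of these times lie in $\mathcal J'$. The resulting rectangles $I\times J$ form $\Pi_a$. At most $2\kappa_0$ intervals $I$ occur in active rectangles, and each occurs in at most $2\kappa_I$ of them.

All $\kappa_0$ inspections are made if $T>0.3$. All $\kappa_I$ are made if $T\in I$ and $U>0.85$. Since $f_\theta\ge f_0/2$, the conditional expected number of inspections of $a$ is at least $c\max(\kappa_0,\sum_I|I|\kappa_I)$. Summing over individuals, the budget gives
\begin{equation}\label{cost}
\sum_a\E_\theta\,\kappa_0\le CN,\qquad\sum_a\E_\theta\sum_I|I|\kappa_I\le CN .
\end{equation}

With one level, $\Gamma(Q)\le h$ and at most $4\kappa_0K$ rectangles are active. Hence $\mathcal G\le CNKh$. Lemma 2, with $h\asymp(NK)^{-1/3}$ and $\epsilon$ a small multiple of $h$, gives the bound $c(NK)^{-1/3}$.

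For any set of levels, $\sum_l(y\wedge h_l)/\sqrt{h_l}\le C\sqrt y$, because the terms decrease geometrically on both sides of $h_l=y$. Hence $\Gamma(I\times J)\le C|I|$, and (\ref{cost}) gives $\mathcal G\le CN$ regardless of $D$. Take all levels $4\le l\le4+\frac14\log_2N$, and let $\epsilon$ be a small multiple of $\sqrt{D/N}$. As $h_{\min}\ge N^{-1/4}/16$, both conditions of Lemma 2 hold. The risk is at least $cD/\sqrt N\ge cN^{-1/2}\log N$.

The largest of the three lower bounds is at least a third of their sum, which completes the proof. $\square$

\subsection*{Web Appendix C}
\subsubsection*{Proof of identification and the upper bounds in Theorem 2}

{\bf Inclusion--exclusion.} Let $s\le u$ and $Z(s)=Z(u)=1$. Let $e$ and $e'$ count the recoveries in $(0,s)$ and $(s,u)$, so that $e+e'\le m-1$. Both times lie in episode $r$ exactly when $e=r-1$ and $e'=0$. Multiply the identities
\[
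I[e=r-1]=\sum_{\alpha\ge r-1}(-1)^{\alpha-r+1}\binom\alpha{r-1}\binom e\alpha,\qquad I[e'=0]=\sum_{\beta\ge0}(-1)^\beta\binom{e'}\beta .
\]
Terms with $\alpha+\beta\ge m$ vanish. Writing $(e)_\alpha$ for the falling factorial, we get constants $c_{\alpha\beta}$ such that
\begin{equation}\label{incl}
I[s,u\text{ lie in episode }r]=Z(s)Z(u)\sum_{\alpha+\beta\le m-1}c_{\alpha\beta}\,(e)_\alpha(e')_\beta .
\end{equation}
Set $W_r=0$ if episode $r$ does not occur. Putting $u=s+t$, integrating over $s$ and taking expectations on the left gives $G(t)=\E(W_r-t)_+$. Therefore $F_{r|k}=(p_r+G')/p_k$, where $G'$ is the right derivative.

{\bf Counting on grids.} For $l\ge1$, list the multiples of $h_l$ in $[0,s)$, followed by $s$. Let $e_l$ count the descents of $Z$ along this list, that is, the consecutive pairs with values $(1,0)$. Define $e'_l$ likewise from $s$, the multiples of $h_l$ in $(s,u)$, and $u$. Put $e_0=e'_0=0$. These counts have three properties.

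First, inserting points cannot reduce the number of descents, so $e_l$ is nondecreasing in $l$. Also $e_l\le e$.

Second, call the smaller of the two spacings adjacent to a recovery its \emph{width}. Each recovery in $(0,s)$ of width at least $h_l$ produces its own descent. Hence $e_l\uparrow e$. For $1\le i\le e$, put $\tau_i=\min\{l:e_l\ge i\}$. If $\tau_i=l\ge2$, then the $i$th largest width is less than $h_{l-1}$. The same statements hold for $e'_l$, with levels $\tau'_i$.

Third, $e_l$ and $e'_l$ depend on $(s,u)$ only through the episodes containing $s$ and $u$. Indeed, moving either point within its episode only inserts or deletes ones next to a one.

Fix $\alpha,\beta$ and a vector of levels $\bl=(l_1,\ldots,l_\alpha;l'_1,\ldots,l'_\beta)$, with sum $|\bl|$. With each group of levels sorted increasingly, define
\[
\Psi_\bl=\prod_{a=1}^{\alpha}(e_{l_{(a)}}-a+1)\prod_{a=1}^{\beta}(e'_{l'_{(a)}}-a+1).
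\]
This counts the choices of distinct $i_1,\ldots,i_\alpha$ and distinct $i'_1,\ldots,i'_\beta$ with $\tau_{i_a}\le l_a$ and $\tau'_{i'_a}\le l'_a$ for all $a$. (A negative factor is always preceded by a zero factor.) For positive levels, let $\nabla\Psi_\bl$ be the backward difference of $\Psi_\bl$ in every coordinate. It counts the same choices with equalities in place of inequalities. Consequently
\begin{equation}\label{series}
0\le\nabla\Psi_\bl\le m!,\qquad\sum_\bl\nabla\Psi_\bl=(e)_\alpha(e')_\beta .
\end{equation}
When $\alpha=\beta=0$ there is one term, equal to 1, with $|\bl|=0$.

Put $\Phi_\bl(s,u)=Z(s)Z(u)\nabla\Psi_\bl$ and $G_\bl(t)=\E\int\Phi_\bl(s,s+t)\,ds$. By (\ref{incl}), (\ref{series}) and monotone convergence,
\begin{equation}\label{Gsum}
G=\sum_{\alpha+\beta\le m-1}c_{\alpha\beta}\sum_\bl G_\bl .
\end{equation}

{\bf A probe for each term.} The difference $\nabla\Psi_\bl$ is a signed sum of $2^{\alpha+\beta}$ products. Choose one at random, keep its sign, and multiply by $2^{\alpha+\beta}$. For each of its factors with level $l\ge1$, independently choose a uniform dyadic cell of length $h_l$ and inspect at both ends. In that factor, replace $e_l$ or $e'_l$ by $2^l$ times the number of its descents that lie in the chosen cell. When $Z(s)=Z(u)=1$, this number is 0 or 1. It is determined by the two results and by the positions of $s$ and $u$ relative to the cell.

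Multiply by $Z(s)Z(u)$ and call the result $\tilde\Phi_\bl(s,u)$. Given the path, its expectation is $\Phi_\bl(s,u)$. It uses at most $2m-2$ auxiliary inspections. Its breakpoints are among $0$, $1$, the changes of $Z$ and the ends of the chosen cells. A cell contributes only if it contains a change of $Z$, which has conditional probability at most $2mh_l$. By independence of the cells, $\tilde\Phi_\bl$ is a probe with parameters $(4m,\,C2^{|\bl|})$.

The probabilities $p_r$ and $p_k$ are handled by a scalar version of the same construction. Let $e$ now count all entries to disease, and let $e_l$ count the pairs $(0,1)$ along the multiples of $h_l$ in $[0,1]$, with $e_0=0$. A missing adjacent spacing is taken to be infinite. The first two properties above still hold. On $\{0,\ldots,m\}$, $I[e\ge r]$ is a linear combination of $(e)_0,\ldots,(e)_m$. So $p_r$ has an expansion like (\ref{Gsum}), with vectors $\bl$ of length at most $m$. Each term has an unbiased estimate that uses at most $2m$ inspections and has second moment at most $C2^{|\bl|}$.

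Every term in these expansions is determined by the distributions of $Z$ at $2m$ time points. We have not used (\ref{short}), so the first assertion of (a) is proved.

{\bf Size of each term.} Now assume (\ref{short}). Distinct recoveries have disjoint pairs of adjacent spacings, and so do distinct entries. By the second property, $\Phi_\bl$ vanishes identically unless the coordinates $l\ge2$ of $\bl$ can be matched to distinct spacings $V_i<h_{l-1}$. By (\ref{short}) and a union bound, this event has probability at most $C2^{-|\bl|}$.

By the third property, $\int\Phi_\bl(s,s+t)\,ds$ is a linear combination, with bounded coefficients, of the functions $t\mapsto|I\cap(J-t)|$ over pairs of episodes $I,J$. Each has a derivative bounded by 1 and of total variation at most 4. Thus
\begin{equation}\label{size}
\sup|G'_\bl|+\text{total variation of }G'_\bl\le C2^{-|\bl|}.
\end{equation}
The scalar terms are likewise at most $C2^{-|\bl|}$.

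{\bf Upper bounds in (b).} Let $q=\min(K-2m+2,\,4)$ and $\gamma=7-q$. Put $\omega=3/4$ if $\gamma\ge4$, and $\omega=1$ if $\gamma=3$. Define $H_\bl=n^{-1/\gamma}2^{\omega|\bl|}$.

Drop the terms of (\ref{Gsum}) with $H_\bl>1$. For each remaining term, apply Lemma 1 to $\tilde\Phi_\bl$ with $h_L\asymp H_\bl$. This takes at most $q+2m-2\le K$ inspections. Pool by (\ref{pool}), with total assignment probability $1/3$ and weights proportional to the square roots of the second-moment bounds. By (\ref{size}), the expected $L_1$ error for $G'$ is at most a constant times
\[
\sum_{H_\bl>1}2^{-|\bl|}+\sum_{H_\bl\le1}\Big\{2^{-|\bl|}H_\bl+n^{-1/2}2^{|\bl|/2}H_\bl^{-(\gamma-2)/2}\Big\}.
\]
The expression in braces equals
\[
n^{-1/\gamma}\big\{2^{-(1-\omega)|\bl|}+2^{\{1-\omega(\gamma-2)\}|\bl|/2}\big\}.
\]
For $\gamma=4,5$ this is summable over $\bl$, and each dropped term is at most $2^{-|\bl|}H_\bl$. The total is $O(n^{-1/\gamma})$. For $\gamma=3$, there are $O((\log n)^{m-1})$ retained terms, each $O(n^{-1/3})$, and the dropped terms contribute no larger order.

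Estimate $p_r$ and $p_k$, with assignment probability $1/3$ each, from the scalar terms with $2^{|\bl|}\le n^{1/3}$. The expected error is at most
\[
C\sum_{2^{|\bl|}>n^{1/3}}2^{-|\bl|}+Cn^{-1/2}\sum_{2^{|\bl|}\le n^{1/3}}2^{|\bl|/2}\le Cn^{-1/3}(\log n)^{m-1}.
\]
Combining these estimates as in (\ref{ratio}) proves the upper bounds in (b).

{\bf Upper bound in (c).} Let $\xi(t)=I[\text{episode $r$ occurs},\,W_r\le t]$. Define $\xi_l$ in the same way from inspections at $h_l,2h_l,\ldots,1$, treating a run of $\nu$ consecutive disease results as an episode of length $\nu h_l$. If all spacings are at least $h_l$, the runs correspond to the true episodes and their lengths are correct to within $h_l$. By (\ref{short}),
\[
\E\|\xi_l-\xi\|_2^2=\E\|\xi_l-\xi\|_1\le(1+2m\lambda)h_l .
\]
Thus $\xi_l-\xi_{l-1}$ costs $2^l$ inspections and has second moment at most $C2^{-l}$. Take $L\ge1$ with $2^L\asymp\sqrt N$ and $2^L\le K$. Pool $\xi_0$ and these differences, using $w_0=c$ and the first line of (\ref{weights}). As in Web Appendix A, the expected error is at most $C(n^{-1/2}+N^{-1/2}\log N)$. The same inspections estimate $p_k$ at this rate through the indicator of at least $k$ runs. Forming the ratio as in (\ref{ratio}) finishes the proof. $\square$

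\subsection*{Web Appendix D}
\subsubsection*{Proof of non-identification and the lower bounds in Theorem 2}

Choose $r-1$ blocks in $(0,0.1)$ and $m-r$ blocks in $(0.4,0.6)$. Each block is a fixed half-open interval, split into two halves. The blocks are at positive distances from each other and from $\mathcal I$ and $\mathcal J$. Attach a binary variable to each half, giving $z\in\{0,1\}^{2m-2}$.

Build a path from $(z,T,U)$ as follows. Nobody dies. The individual is ill on each half of an early block whose variable is 1. The individual is also ill on $[T,U)$, except on each half of a middle block whose variable is 1. At all other times the individual is healthy.

Because the two halves of a block are adjacent, each block adds at most one episode. There are therefore at most $m$ episodes. All spacings are at least some $\delta_m>0$, so (\ref{short}) holds for $\lambda\ge\lambda_m:=1/\delta_m$.

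With $f_\theta$ as in Web Appendix B and $|z|$ the number of ones in $z$, give $(z,T,U)$ the density
\[
4^{1-m}\big\{f_0+(-1)^{|z|}(f_\theta-f_0)\big\}.
\]
Then $z$ is uniform for every $\theta$. The number of episodes depends only on $z$, so $p_k$ does not depend on $\theta$. Moreover $p_k\ge(3/4)^{r-1}\ge p_*$. These laws thus belong to $\mathcal P_m(\lambda)$.

{\bf Effect on the target.} Both marginals of $f_\theta-f_0$ vanish. A value of $z$ can therefore contribute to the dependence of $F_{r|k}$ on $\theta$ only if $W_r$ involves both $T$ and $U$. This happens exactly when every middle block has variables $(0,0)$ and no early block does. In that case $W_r=U-T$.

Each early block contributes the factor $-1-1+1=-1$ to the sum of $(-1)^{|z|}$ over these $z$. The change in $F_{r|k}$ is hence
\begin{equation}\label{cyctarget}
(-1)^{r-1}4^{1-m}p_k^{-1}(F_\theta-F_0),
\end{equation}
a fixed nonzero multiple of the change in (\ref{Ftheta}).

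{\bf Effect on the data.} An inspection reads one coordinate of $z$, compares $T$ or $U$ with the inspection time, or has a known result. The results of an individual thus fix some coordinates of $z$ and locate $(T,U)$ in a rectangle $Q$.

If some coordinate is unread, summing over it cancels the perturbation, and the probability of the results does not depend on $\theta$. If all coordinates are read, at most $K-2m+2$ inspections remain for $\mathcal I$ and $\mathcal J$. The probability of the results is then at least $c|Q|$, and its perturbation is $\pm4^{1-m}$ times that of $P_\theta(Q)$.

If $K<2m$, at most one inspection remains and $Q$ is not active. By the product form of the likelihood, the data then have the same law for all $\theta$ under every design. Together with (\ref{cyctarget}), this proves the second assertion of (a).

If $K\ge2m$, the proofs of (\ref{KL}) and Lemma 2 apply to the partitions formed by these sets of results, with constants depending on $m$. Each partition has at most $2^K$ members. By (\ref{sides}), $\mathcal G\le Cnh^{5-q}$ with $q=\min(K-2m+2,4)$. Taking one level $h\asymp n^{-1/(7-q)}$ and $\epsilon$ a small multiple of $h$ proves the lower bounds in (b).

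For (c), fix all early variables at 1 and all middle variables at 0. Then $p_k=1$ and $W_r=U-T$, and inspections give exactly the information they give in Web Appendix B. The bounds $cn^{-1/2}$ and $cN^{-1/2}\log N$ proved there apply. $\square$

\end{document}
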